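# LIFT-AND-PROJECT AND EXCLUDED MINORS FOR THE FLOW SET WITH PARTIAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow set with partial order couples a budget on total flow with precedence constraints on the fixed-charge variables. We ask, for an arbitrary order on $n$ arcs, how large a linear program must be to approximate its convex hull. A relaxation has error $\varepsilon$ if each of its points enters the convex hull once every flow is lowered by at most $\varepsilon$ times its capacity, with the fixed-charge variables unchanged.

The answer is governed by one parameter $h$, the size of the largest clique model in the order. For all capacities and budgets, $\mathrm{poly}(h,1/\varepsilon,\log n)$ rounds of lift-and-project give error $\varepsilon$. Conversely, for every order with $h$ large enough, unit capacities and a suitable budget, every extended formulation with error $1/50$ has $\exp(\Omega(h^{1/12}))$ inequalities. Hence a minor-closed class of orders has quasi-polynomial approximate formulations if and only if it omits some order. Orders of dimension three, and open-pit orders defined by a slope cone, have $h\le 4$, whereas some orders of dimension four require size $\exp(n^{\Omega(1)})$. For bounded $h$ we also obtain a randomized quasi-polynomial approximation scheme for closure problems with values of either sign and side constraints that are met up to an additive tolerance.

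**Keywords:** Partially ordered sets; fixed-charge flow; lift-and-project; extended formulations; excluded minors.

## 1. Introduction

Let $(N,\preccurlyeq)$ be a partially ordered set of $n$ arcs with capacities $u>\mathbf 0$, and let $b>0$ be a budget. Atamtürk and Zhang (2008) study the polytope

$$\mathcal F:=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ y(N)\le b,\ \mathbf 0\le y\le u\circ x,\ x_i\ge x_j \text{ for } i\prec j\}.$$

They derive facets by lifting covers, and they describe $\mathcal F$ completely when the order is total. It is natural to ask for which other orders linear programming can capture $\mathcal F$. Since optimization over $\mathcal F$ is $\mathcal{NP}$-hard even without precedence constraints, we allow a small error in the flows. We call a polyhedron $\mathcal Q\supseteq\mathcal F$ an *$\varepsilon$-relaxation* if

$$(x,(y-\varepsilon u)^+)\in\mathcal F\quad\text{for all }(x,y)\in\mathcal Q.\tag{1}$$

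Condition (1) leaves $x$ untouched. For prices $\mu\ge\mathbf 0$ and fixed charges of any size and sign, optimizing over $\mathcal Q$ therefore overestimates the best profit by at most $\varepsilon\sum_i\mu_iu_i$.

We determine the size of $\varepsilon$-relaxations for every order in terms of its *Hadwiger number* $h$, defined in Section 2. Let $S$ be the size of a smallest extended formulation of a $1/50$-relaxation, in the worst case over $u$ and $b$. We prove that, whenever $h$ exceeds an absolute constant,

$$\Omega(h^{1/12})\ \le\ \ln S\ \le\ O(h^4\ln^9 n).$$

The upper bound holds for all $h$ and extends to every $\varepsilon$. It is attained by ordinary lift-and-project cuts, applied to the natural formulation without any knowledge of the structure of the order.

**Motivating examples.** In the following models the order is far from total, but $h$ is bounded.

*Application 1. (Open-pit mining)* The blocks of a mine are points of $\mathbb R^3$, and a block may be removed only after all blocks in a cone above it. Ore has positive value and waste has negative value. Without side constraints this is a maximum closure problem (Hochbaum and Chen, 2000), but a mine plan must also respect limits on tonnage and grade. The Hasse diagram may be a three-dimensional grid, which has arbitrarily large clique minors. Nevertheless $h\le4$.

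*Application 2. (Constrained cuts)* Given a digraph, take its nodes as elements, and add for each arc $e=(v,v')$ an element that precedes $v$ and $v'$. With cost $c_e(x_e-x_{v'})$, where $c_e\ge0$, minimum cost closures correspond to minimum directed cuts. Side constraints then express balance requirements. If the underlying graph has no $K_t$ minor, $t\ge4$, then $h<t$.

**Relevant literature.** Complete descriptions of $\mathcal F$ are known for equal capacities without precedence constraints (Padberg et al., 1985) and for total orders (Kis, 2005; Atamtürk and Zhang, 2008). The precedence-constrained knapsack problem with nonnegative data has approximation schemes on trees (Johnson and Niemi, 1983) and on orders of dimension two (Kolliopoulos and Steiner, 2007). Aprile et al. (2025) solve closure problems with a few side constraints exactly when all subdeterminants are bounded. For undirected planar bisection, Fox et al. (2015) obtain cost within a factor $1+\varepsilon$ and additive error $\varepsilon$ in the balance, in polynomial time. Fast convergence of the Sherali–Adams hierarchy is known for packing problems of small treewidth (Bienstock and Özbay, 2004) and for stable sets in minor-free graphs (Magen and Moharrami, 2009). We know of no earlier bound of the kind proved here for $\mathcal F$, even for planar Hasse diagrams.

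Several ingredients of the proofs come from other work. Branching to remove correlation is the method of Barak et al. (2011) and Raghavendra and Tan (2012). The random construction of a model in Lemma 3 is due to Korhonen and Lokshtanov (2024); Bonnet et al. (2026) use it to find separators covered by balls. The path-counting potential in that lemma is adapted from work on independent sets by Gartland and Lokshtanov (2020) and Pilipczuk et al. (2021). The lower bound combines a reduction in the style of Feige (2002) with a theorem of Brown-Cohen and Raghavendra (2020).

The following example shows the obstacle that a relaxation has to overcome.

**Example 1.** Let $n$ be even, $u=\mathbf 1$, $b=n/2$, and $x=y=\frac12\mathbf 1$. If no two arcs are comparable, this point belongs to $\mathcal F$. If the order is total, then $x$ decomposes only into $\mathbf 0$ and $\mathbf 1$, with equal weights. Such an $x$ supports at most $n/4$ units of flow, so the natural formulation has error at least $1/4$.

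Thus precedence constraints can force distant variables to move together. We show that when $h$ is small, all such long-range dependence passes through an upward closed set, which we call a *wall*, generated by few elements. Branching on these elements perturbs every variable of the wall. A bounded variable cannot be perturbed often, so after a random number of branchings the wall is light and can be removed cheaply.

**Outline.** Section 2 fixes notation, and Section 3 collects basic facts. Section 4 proves a rounding theorem for precedence constraints with arbitrary side constraints and deduces the upper bound. Section 5 gives the lower bound and the dichotomy for minor-closed classes. Section 6 treats particular orders and the algorithmic consequences. Section 7 concludes.

## 2. Definitions and Assumptions

An *ideal* is a set $I\subseteq N$ that contains the predecessors of its elements, and $\chi^I$ is its incidence vector. The *order polytope* is

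$$\mathcal O:=\{x\in[0,1]^N: x_i\ge x_j\text{ for }i\prec j\}.$$

We adjoin a least element $\hat0$ and a greatest element $\hat1$, with $x_{\hat0}=1$ and $x_{\hat1}=0$. For $i\prec j$ in the extended order, the *slack* is $s_{ij}(x):=x_i-x_j$. Then $x\in\mathcal O$ if and only if all slacks are nonnegative. The *threshold rounding* of $x\in\mathcal O$ is the ideal $\{v:x_v>\theta\}$, where $\theta$ is uniform on $[0,1]$. Its incidence vector has mean $x$.

A *path* is a sequence in $N$ whose consecutive elements are comparable. A nonempty set is *connected* if any two of its elements are joined by a path inside it. Two sets *touch* if an element of one equals or is comparable to an element of the other.

**Definition 1.** A *$t$-model* consists of connected sets $B_i$, $1\le i\le t$, and $E_{ij}$, $1\le i<j\le t$, such that $E_{ij}$ intersects $B_i$ and $B_j$, and no other two of these sets touch. The *Hadwiger number* $h$ is the largest $t$ for which a $t$-model exists.

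**Definition 2.** An order $N'$ is a *minor* of $N$ if there are disjoint connected sets $B_v\subseteq N$, $v\in N'$, such that the order of $N'$ is the reflexive and transitive closure of the relation "some element of $B_v$ precedes some element of $B_{v'}$."

The *size* of an extended formulation is its number of inequalities. We write $\widehat{\mathcal F}$ for the relaxation of $\mathcal F$ in which $x\in\{0,1\}^N$ is replaced by $x\in[0,1]^N$. Throughout, $n\ge1$ and $0<\varepsilon<1$.

## 3. Preliminaries

### 3.1. Lift-and-project

For a polytope $\mathcal K\subseteq\mathcal O\times\mathbb R^p$, the *lift-and-project closure* (Balas et al., 1993) is

$$L(\mathcal K):=\bigcap_{v\in N}\operatorname{conv}\{(x,y)\in\mathcal K:x_v\in\{0,1\}\}.$$

We write $L^k$ for its $k$-th iterate. It contains every point of $\mathcal K$ with integral $x$. By the disjunctive formulation of the union of two faces, one application of $L$ turns an extended formulation of size $s$ into one of size at most $2n(s+1)$.

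If $z=(x,y)\in L^k(\mathcal K)$ and $0<x_a<1$, then $z=(1-x_a)z'+x_az''$, where $z',z''\in L^{k-1}(\mathcal K)$, $x'_a=0$ and $x''_a=1$. To *branch on $a$* is to move to $z'$ or $z''$ with probabilities $1-x_a$ and $x_a$.

### 3.2. Length and rise

Fix $x\in\mathcal O$. The path $(v_0,\dots,v_l)$ has *length* $\sum_t|x_{v_t}-x_{v_{t-1}}|$ and *rise* $\sum_t(x_{v_t}-x_{v_{t-1}})^+$. Let $\rho(a,v)$ be the least rise of a path from $a$ to $v$, or $\infty$ if there is no such path.

**Lemma 1.** *For $a,v\in N$:*

1. *$x_v\le x_a+\rho(a,v)$;*
2. *$\rho(a,j)\le\rho(a,i)\le\rho(a,j)+s_{ij}(x)$ for $i\prec j$ in $N$;*
3. *if $x=\lambda x'+(1-\lambda)x''$ with $x',x''\in\mathcal O$ and $0<\lambda\le1$, then $x'_v\le x'_a+\rho(a,v)/\lambda$.*

*Proof.* A step from $i$ to a successor $j$ has rise zero, and the reverse step has rise $s_{ij}(x)$. This gives parts 1 and 2. Since $s_{ij}(x')\le s_{ij}(x)/\lambda$, the rise of a path under $x'$ is at most $1/\lambda$ times its rise under $x$. Part 3 follows from part 1 applied to $x'$. □

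### 3.3. Random partitions

The next lemma is standard (Calinescu et al., 2005; Fakcharoenphol et al., 2004). Distances may be zero or infinite. A point is *padded* in a partition if its part contains all points within distance $2$ of it.

**Lemma 2.** *For every $R>0$, a pseudometric space with at most $n$ points has a random partition into parts of diameter at most $R$ in which each point is padded with probability at least $1-16(1+\ln n)/R$.*

*Proof.* Choose $\lambda$ uniformly in $[R/4,R/2]$, and order the points at random. Assign each point to the first point within distance $\lambda$ of it. Suppose $v$ is not padded. Then the first point within distance $\lambda+2$ of $v$ is at distance more than $\lambda-2$. For the $l$-th nearest point to $v$, this event has probability at most $(16/R)(1/l)$. Sum over $l$. □

## 4. Rounding the lift-and-project closure

This section contains the main argument. Its central result makes no reference to flows.

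**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal K\subseteq\mathcal O\times\mathbb R^p$ be a polytope. Let $w\ge\mathbf 0$ satisfy $w(N)=1$, and let $d^1,\dots,d^r\in\mathbb R^N$, $r\ge1$, satisfy $|d^l_v|\le w_v$ for all $l$ and $v$. Suppose*

$$k\ge C\,h^4\varepsilon^{-18}\ln^8(2nr/\varepsilon).$$

*Then for every $z=(x,y)\in L^k(\mathcal K)$ there are a random point $z'=(x',y')\in\mathcal K$ and a random ideal $I$ such that*

$$\mathbb E z'=z,\qquad \mathbb E\chi^I=x,\qquad \mathbb E\max_l|d^l\cdot(\chi^I-x')|\le\varepsilon.$$

Write $\|\xi\|:=\max_l|d^l\cdot\xi|$, and note that $\|\xi\|\le\sum_vw_v|\xi_v|$. The proof uses the parameters

$$\eta=\frac\varepsilon9,\qquad \tau=\frac{\eta^2}6,\qquad \gamma=\frac{\eta^2}{\ln(2r)},\qquad R=\frac{16(1+\ln n)}\gamma,$$

$$m=\lceil 2R/\tau\rceil+2,\qquad q=18h^4m^2\gamma^{-2}\ln(n+1).$$

### 4.1. Walls

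Fix $x\in\mathcal O$ and let $Z:=\{v:\eta\le x_v\le1-\eta\}$. For $A\subseteq Z$ define

$$f(v):=\min_{a\in A}\rho(a,v),\qquad Z':=\{v\in Z:f(v)>2\tau\},\qquad W:=\{v:x_v\ge\eta,\ f(v)\le3\tau\},$$

with $f=\infty$ if $A=\emptyset$. We call $W$ the *wall* of $A$. For $v,v'\in Z'$, let $\operatorname{dist}(v,v')$ be the least length of a path between them inside $Z'$. The set $A$ is *good* if

$$w(\{v'\in Z':\operatorname{dist}(v,v')\le R\})\le\gamma\quad\text{for all }v\in Z'.$$

The next lemma is the only step of the proof that uses $h$.

**Lemma 3.** *For every $x\in\mathcal O$ there is a good set $A$ with $|A|\le q$.*

*Proof.* For $a\in Z$, let $D(a)$ be the set of elements of $N$ that can be reached from $a$ by a path of length at most $\tau$. This set is connected. For $a,v\in Z$, write $a\to v$ if $i\preccurlyeq j$ for some $i\in D(a)$ and $j\in D(v)$. In that case $\rho(a,v)\le2\tau$.

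Call $a$ and $v$ *adjacent* if $D(a)$ and $D(v)$ touch, that is, if $a\to v$ or $v\to a$. Every element is adjacent to itself. A *walk* is a sequence of exactly $m$ elements of $Z$ in which consecutive elements are adjacent. It *survives* $A$ if it contains no $v$ with $a\to v$ for some $a\in A$. Every walk inside $Z'$ survives.

Let $\nu_{ij}$ be the number of surviving walks from $i$ to $j$, and put

$$\Phi(A):=\sum_{i,j\in Z}w_iw_j\ln(1+\nu_{ij}).$$

Then $0\le\Phi(A)\le m\ln(n+1)$. We show that if $A$ is not good, some element can be added to $A$ so that $\Phi$ drops by at least $\gamma^2/(18h^4m)$. Starting from $A=\emptyset$, this proves the lemma.

As $A$ is not good, there is a set $B\subseteq Z'$ with $w(B)>\gamma$ in which any two elements $i,j$ are joined by a path in $Z'$ of length at most $2R$. On this path mark $i$. Then repeatedly mark the first element that lies more than $\tau$ along the path beyond the last mark, and finally mark $j$. Consecutive marks are adjacent, because the element just before a new mark lies in the set $D(\cdot)$ of the previous mark. There are at most $m$ marks, and we may repeat the last one. Hence $\nu_{ij}\ge1$ for all $i,j\in B$.

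Define a random walk $\omega$ as follows. Draw its two ends independently from $w$ conditioned on $B$, and then draw a surviving walk between them uniformly. Say that two walks *collide* if an element of one is adjacent to an element of the other.

*Claim.* Two independent copies of $\omega$ collide with probability at least $2/(9h^4)$.

To prove the claim, let $H$ be obtained from $K_{h+1}$ by replacing each edge with a path of three edges. It has at most $3h^2$ edges, which we orient arbitrarily. Map its vertices independently into $B$ according to $w$. Map each edge $e$ independently to a uniform surviving walk between the images of its ends. Let $X_e$ be the union of the sets $D(a)$ along this walk, which is connected.

Suppose that no two vertex-disjoint edges of $H$ receive colliding walks. Let $B_i$ be the union of the sets $X_e$ over the edges at the $i$-th original vertex. Let $E_{ij}$ be $X_e$ for the middle edge between $i$ and $j$. These sets form an $(h+1)$-model, which is impossible. So some such pair always collides. There are at most $9h^4/2$ such pairs, and each receives two independent copies of $\omega$. The claim follows from the union bound.

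By symmetry, with probability at least $1/(9h^4)$ we have $a\to v$ for some $a$ in the first copy and some $v$ in the second. Fix a first copy for which the conditional probability is at least this large. One of its $m$ elements, say $a$, satisfies

$$\Pr(\omega\text{ contains some }v\text{ with }a\to v)\ge\frac1{9h^4m}.$$

Add $a$ to $A$, and let $\beta_{ij}$ be the fraction of the surviving walks from $i$ to $j$ that this destroys. Then $\sum_{i,j\in B}w_iw_j\beta_{ij}\ge\gamma^2/(9h^4m)$. Since $\ln(1+\nu)-\ln(1+(1-\beta)\nu)\ge\beta/2$ for $\nu\ge1$, the potential drops as required. □

### 4.2. Rounding outside a wall

We next round a single point of $\mathcal O$. Distant elements receive independent thresholds, but the thresholds vary slowly enough to respect the order. Substantial errors occur only on the wall.

**Lemma 4.** *Let $A$ be good for $x\in\mathcal O$, with wall $W$. There is a random ideal $I$ such that, for all $i\prec j$ in the extended order,*

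$$s_{ij}(\mathbb E\chi^I)\le s_{ij}(x)\Big(\frac1{1-2\eta}+\frac{\mathbf 1[j\in W]}\tau\Big),\tag{2}$$

*and*

$$\mathbb E\|\chi^I-x\|\le w(W)+3\eta.\tag{3}$$

*Proof.* Partition $(Z',\operatorname{dist})$ by Lemma 2. Each part has weight at most $\gamma$, and each element is padded with probability at least $1-\gamma$.

Put $\ell=1-2\eta$. Draw $\sigma_0$, and $\sigma_P$ for every part $P$, independently and uniformly from $[-\ell,\ell]$. For $v\in P$ let

$$\varphi(v):=\sigma_P\min\{1,\tfrac12\operatorname{dist}(v,Z'\setminus P)\},\qquad \theta_v:=\eta+\min_{t\in\mathbb Z}|\varphi(v)+\sigma_0-2\ell t|.$$

The function $\varphi$ is $1$-Lipschitz within each part. If $v$ and $v'$ lie in different parts, then $|\varphi(v)|+|\varphi(v')|\le\operatorname{dist}(v,v')$. Thus $\theta$ is $1$-Lipschitz, and in particular

$$|\theta_i-\theta_j|\le x_i-x_j\quad\text{for }i\prec j\text{ in }Z'.\tag{4}$$

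Because of the shift $\sigma_0$, every $\theta_v$ is uniform on $[\eta,1-\eta]$.

Draw $\zeta$ independently and uniformly from $[2\tau,3\tau]$. Let $I$ consist of the elements $v$ with $f(v)>\zeta$ such that either $x_v>1-\eta$, or $v\in Z'$ and $x_v>\theta_v$.

To see that $I$ is an ideal, let $i\prec j$ and $j\in I$. By Lemma 1, $f(i)\ge f(j)>\zeta$. If $x_i>1-\eta$, then $i\in I$. Otherwise $i,j\in Z'$, and (4) gives $x_i-\theta_i\ge x_j-\theta_j>0$.

Let $\kappa(v)$ and $g(v)$ be the numbers $(x_v-\eta)/(1-2\eta)$ and $(f(v)-2\tau)/\tau$, each truncated to $[0,1]$. Then $\Pr(v\in I)=\kappa(v)g(v)$. With $\kappa(\hat0)=g(\hat0)=1$ and $\kappa(\hat1)=g(\hat1)=0$, we have

$$s_{ij}(\mathbb E\chi^I)=g(i)\big(\kappa(i)-\kappa(j)\big)+\kappa(j)\big(g(i)-g(j)\big).$$

The first term is at most $s_{ij}(x)/(1-2\eta)$. If $j\notin W$, the second term vanishes, because $\kappa(j)=0$ or $g(i)=g(j)=1$. If $j\in W$ and $i\in N$, it is at most $s_{ij}(x)/\tau$ by Lemma 1. If $j\in W$ and $i=\hat0$, Lemma 1 gives $x_j\le1-\eta+3\tau\le1-\tau$, so the second term is at most $1\le s_{ij}(x)/\tau$. This proves (2).

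For (3), the elements of $W$ contribute at most $w(W)$. Replacing $x_v$ by $\kappa(v)$ elsewhere costs at most $\eta$. Outside $W\cup Z'$ we have $\chi^I_v=\kappa(v)$. The elements of $Z'$ that are not padded contribute at most $\gamma\le\eta$ in expectation.

It remains to treat the padded elements of $Z'\setminus W$. Condition on the partition and on $\sigma_0$. For such an element $v\in P$ we have $\varphi(v)=\sigma_P$. Hence $\chi^I_v$ depends only on $\sigma_P$ and has mean $\kappa(v)$. For each $l$, the contributions of the parts to $d^l\cdot(\chi^I-\kappa)$ are therefore independent with mean zero, and that of $P$ ranges over an interval of length at most $w(P)$. Since $\sum_Pw(P)^2\le\gamma$, Hoeffding's lemma bounds the expected maximum of the $r$ absolute values by $\sqrt{\gamma\ln(2r)/2}\le\eta$. □

### 4.3. Branching on walls

*Proof of Theorem 1.* Put $Q=q/\eta^3$ and $M=(n+2)^2/\eta$. For a suitable constant $C$, the hypothesis on $k$ implies

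$$k\ge\frac{Q(1+\ln M)}{\tau\eta}.\tag{5}$$

Define a martingale $z^0=z,z^1,\dots,z^k$ with $z^t=(x^t,y^t)\in L^{k-t}(\mathcal K)$. Given $z^t$, let $A_t$ be a good set for $x^t$ from Lemma 3, and let $W_t$ be its wall. If $A_t$ is empty, set $z^{t+1}=z^t$. Otherwise branch on a uniformly random element of $A_t$.

Suppose $v\in W_t$. Some $a\in A_t$ has $\rho(a,v)\le3\tau$ with respect to $x^t$. With probability at least $\eta/q$ we choose this $a$ and take the branch $x_a=0$. Lemma 1 then gives $x_v^{t+1}\le3\tau/\eta=\eta/2$, whereas $x^t_v\ge\eta$. So the conditional variance of this step of $x_v^t$ is at least $\eta^3/(4q)$.

From any stopping time on, the conditional variances of a martingale in $[0,1]$ sum to at most $1/4$ in expectation. Hence, for every stopping time $S$ and every $v\in N$,

$$\mathbb E\Big[\sum_{S\le t<k}\mathbf 1[v\in W_t]\ \Big|\ \text{history up to }S\Big]\le Q.\tag{6}$$

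We also need a version of (6) weighted by slacks. Fix $i\prec j$ and let $s_t=s_{ij}(x^t)$, a nonnegative martingale. For $\lambda>0$, it ever exceeds $\lambda$ with probability at most $\min\{1,s_0/\lambda\}$. Applying (6) at the first time that it does so, we obtain

$$\begin{aligned}\mathbb E\sum_{t<k}s_t\,\mathbf 1[s_t\le Ms_0]\,\mathbf 1[j\in W_t]&\le\int_0^{Ms_0}\mathbb E\sum_{t<k}\mathbf 1[s_t>\lambda]\,\mathbf 1[j\in W_t]\,d\lambda\\&\le\int_0^{Ms_0}Q\min\{1,s_0/\lambda\}\,d\lambda\ =\ Q(1+\ln M)\,s_0.\end{aligned}\tag{7}$$

Now draw $T$ independently and uniformly from $\{0,\dots,k-1\}$, and let $z'=z^T$. Then $z'\in\mathcal K$ and $\mathbb Ez'=z$. Call the outcome *regular* if $s_{ij}(x')\le Ms_{ij}(x)$ for all pairs $i\prec j$. By Markov's inequality and the union bound, this fails with probability at most $\eta$.

In a regular outcome, let $J$ be the ideal that Lemma 4 gives for $x'$ and $A_T$. Otherwise let $J$ be the threshold rounding of $x'$. Put $\bar x=\mathbb E\chi^J$. By (2), (5) and (7),

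$$s_{ij}(\bar x)\le s_{ij}(x)\Big(\frac1{1-2\eta}+\frac{Q(1+\ln M)}{\tau k}\Big)\le(1+4\eta)\,s_{ij}(x)\quad\text{for all }i\prec j.\tag{8}$$

By (3), (5) and (6),

$$\mathbb E\|\chi^J-x'\|\le\eta+Q/k+3\eta\le5\eta.$$

Finally we correct the mean. By (8), the point $\tilde x:=((1+4\eta)x-\bar x)/(4\eta)$ has nonnegative slacks, so it lies in $\mathcal O$. Independently of all else, let $I=J$ with probability $1/(1+4\eta)$, and let $I$ be the threshold rounding of $\tilde x$ otherwise. Then $\mathbb E\chi^I=x$ and $\mathbb E\|\chi^I-x'\|\le5\eta+4\eta=\varepsilon$. □

### 4.4. Approximating the convex hull

We now return to the flow set.

**Theorem 2.** *There is an absolute constant $C'$ such that, for every order and all $u$ and $b$, the polytope $L^k(\widehat{\mathcal F})$ is an $\varepsilon$-relaxation of $\mathcal F$ whenever*

$$k\ge C'h^4\varepsilon^{-18}\ln^8(2n/\varepsilon).$$

*This polytope has an extended formulation of size $(2n)^{O(k)}$.*

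*Proof.* The inclusion $\mathcal F\subseteq L^k(\widehat{\mathcal F})$ and the size bound follow from Section 3.1. Let $(x,y)\in L^k(\widehat{\mathcal F})$ and $\hat y=(y-\varepsilon u)^+$. The fiber $\mathcal F_x:=\{\tilde y:(x,\tilde y)\in\mathcal F\}$ is a polytope that contains $\mathbf 0$ and is closed downward in $\mathbb R_+^N$.

Suppose $\hat y\notin\mathcal F_x$. By downward closedness, $\hat y$ is separated from $\mathcal F_x$ by a vector $\mu\ge\mathbf 0$ that vanishes wherever $\hat y$ does. Scale it so that $\mu\cdot u=1$. Then

$$\max_{\tilde y\in\mathcal F_x}\mu\cdot\tilde y<\mu\cdot\hat y=\mu\cdot y-\varepsilon.\tag{9}$$

For $t\ge0$ define $d(t)_i:=u_i(\mu_i-t)^+$, and put $w=d(0)$. For $\xi\in[0,1]^N$, linear programming duality gives

$$V(\xi):=\max\{\mu\cdot\tilde y:\mathbf 0\le\tilde y\le u\circ\xi,\ \tilde y(N)\le b\}=\min_{t\ge0}\{bt+d(t)\cdot\xi\}.$$

Each coordinate of $d(t)$ is nonincreasing in $t$, and their sum falls continuously from $1$ to $0$. Let $r=\lceil2/\varepsilon\rceil$. For $1\le l\le r$, let $d^l$ be a vector $d(t)$ whose coordinates sum to $l/r$. Every $d(t)$ is within $\ell_1$-distance $1/r$ of some $d^l$. Therefore

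$$|V(\xi)-V(\xi')|\le\varepsilon/2+\|\xi-\xi'\|\quad\text{for all }\xi,\xi'\in[0,1]^N.$$

Apply Theorem 1 to $\mathcal K=\widehat{\mathcal F}$ with accuracy $\varepsilon/2$. Since $V(x')\ge\mu\cdot y'$, we get

$$\mathbb EV(\chi^I)\ge\mathbb EV(x')-\varepsilon\ge\mu\cdot y-\varepsilon.$$

For each ideal $I$ choose a flow attaining $V(\chi^I)$. As $\mathbb E\chi^I=x$, the mean of these flows lies in $\mathcal F_x$. This contradicts (9). □

## 5. Lower bound

In this section we show that no linear formulation can avoid the dependence on $h$. The first step is that a large model contains every small order.

**Lemma 5.** *If $N$ has a $t$-model, then every order on $t$ elements is a minor of $N$.*

*Proof.* Let $\prec'$ be an order on $\{1,\dots,t\}$, and write $E_{ji}=E_{ij}$. For each pair $i\prec'j$, take a path $p_0,\dots,p_{s+1}$ from $B_i$ to $B_j$ inside $B_i\cup E_{ij}\cup B_j$ with as few elements as possible. Then $s\ge1$, and nonconsecutive elements are incomparable. Among $p_1,\dots,p_{s+1}$, only $p_1$ touches $B_i$. Among $p_0,\dots,p_s$, only $p_s$ touches $B_j$.

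By transitivity the steps of the path alternate in direction, so $p_l\prec p_{l+1}$ for some $l$. Add $p_1,\dots,p_l$ to $B_i$, and add $p_{l+1},\dots,p_s$ to $B_j$. Do this for all pairs $i\prec'j$.

The enlarged sets are disjoint and connected. The interior of the path for $(i,j)$ touches no other path interior and none of the original sets $B_{i'}$ with $i'\ne i,j$. So two enlarged sets touch only through their own path.

If $0<l<s$, the only comparability between them is $p_l\prec p_{l+1}$. If $l=0$, all comparabilities are between $p_1$ and $B_i$. Here $p_2\prec p_1$, and $p_2$ does not touch $B_i$, so $p_1$ precedes no element of $B_i$. The case $l=s$ is symmetric. In every case all comparabilities lead from the $i$-th set to the $j$-th, as required. □

A *random 3XOR instance* $\Psi$ on $m$ variables with density $\Delta$ is drawn as follows. Each ordered triple of distinct variables is included independently, with a common probability that makes the expected number of triples $\Delta m$. Each included triple receives uniformly random negations and becomes a parity equation. We use Corollary 1.3 of Brown-Cohen and Raghavendra (2020), with $k=3$ and $\nu=1/4$ in their notation.

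**Theorem 3** (Brown-Cohen and Raghavendra). *Fix $\Delta>1$ and $\delta>0$. Let a polyhedron contain a point $z^\sigma$ for each assignment $\sigma$. For each instance $\Psi$, let $\psi_\Psi$ be a linear function such that $\psi_\Psi(z^\sigma)$ is the number of equations satisfied by $\sigma$. Suppose that, with probability at least $1/2$, the maximum of $\psi_\Psi$ over the polyhedron is at most $1-\delta$ times the number of equations. Then the polyhedron has $\exp(\Omega(m^{1/4}))$ inequalities.*

The same bound holds for extended formulations, since equations can be eliminated at the cost of two inequalities.

**Theorem 4.** *There are constants $c>0$ and $h_0$ with the following property. For every order with $h\ge h_0$, and $u=\mathbf 1$, there is an integer $b$ such that every extended formulation of a $1/50$-relaxation of $\mathcal F$ has size at least $\exp(ch^{1/12})$.*

*Proof.* Let $m=\lfloor(h/2)^{1/3}\rfloor$ and $b=m$. Let $N'$ consist of the set $\Lambda$ of the $2m$ literals on $m$ variables, together with all three-element subsets of $\Lambda$. Each triple is preceded by its three literals. Since $|N'|\le2m^3\le h$, Lemma 5 shows that $N'$ is a minor of $N$, with sets $B_v$, $v\in N'$. We identify $v$ with a fixed element of $B_v$.

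Let $\mathcal Q$ be a $1/50$-relaxation. Let $\mathcal Q'$ be its intersection with the equations stating that $x$ is constant on each $B_v$. For an instance $\Psi$ and a triple $T$, let $c_T$ be the number of equations of $\Psi$ for which $T$ is a satisfying assignment of the three variables. Define

$$\psi_\Psi(x,y):=\sum_Tc_Tx_T+\frac{7\Delta}2\sum_{v\in\Lambda}(y_v-x_v).$$

An assignment $\sigma$ determines the ideal of $N'$ consisting of its $m$ true literals and all triples of them. The corresponding sets $B_v$ generate an ideal of $N$ that meets no other set $B_v$. Open this ideal and send one unit of flow on each true literal. The resulting point $z^\sigma$ lies in $\mathcal Q'$, and $\psi_\Psi(z^\sigma)$ is the number of equations satisfied by $\sigma$.

We next bound $\psi_\Psi$ on $\mathcal Q'$. For $S\subseteq\Lambda$, put $\alpha=|S|/(2m)$ and $c(S)=\sum_{T\subseteq S}c_T$. If $S$ contains $n_i$ literals of variable $i$, a random equation on $(i,j,l)$ contributes $n_in_jn_l/2$ to $c(S)$ in expectation. Maclaurin's inequality gives $\mathbb Ec(S)\le4\alpha^3\Delta m$.

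Moreover, $c(S)$ is a sum of independent terms in $[0,4]$, with total variance at most $16\Delta m$. Fix $\Delta$ to be a sufficiently large constant. By Bernstein's inequality and a union bound over the $4^m$ sets, with probability $1-o(1)$ the instance has at least $0.99\Delta m$ equations and satisfies

$$c(S)\le(4\alpha^3+0.05)\Delta m\quad\text{for all }S\subseteq\Lambda.$$

Consider such an instance and a point of $\mathcal F$ whose vector $x$ is integral and constant on each $B_v$. Let $S$ be its set of open literals. Every open triple is contained in $S$, and $y(\Lambda)\le\min\{m,|S|\}$. Hence

$$\psi_\Psi(x,y)\le\big(4\alpha^3+0.05-7(\alpha-\tfrac12)^+\big)\Delta m\le0.55\,\Delta m.$$

The last inequality holds because $4\alpha^3\le\frac12+7(\alpha-\frac12)^+$ on $[0,1]$.

The sets $B_v$ are connected, so the equations defining $\mathcal Q'$ amount to making certain precedence constraints tight. They thus define a face of $\mathcal F$, and the bound holds on this whole face. By (1), every point of $\mathcal Q'$ enters the face when each flow is lowered by at most $1/50$. Therefore

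$$\psi_\Psi\le(0.55+7/50)\Delta m=0.69\,\Delta m\quad\text{on }\mathcal Q'.$$

Theorem 3 applies with $\delta=1/4$ and gives size $\exp(\Omega(m^{1/4}))$. □

**Corollary 1.** *For a class of finite orders that is closed under minors, exactly one of the following holds.*

1. *The class omits some order. Then, for all members and all $u$ and $b$, $O(\varepsilon^{-18}\ln^8(2n/\varepsilon))$ rounds of lift-and-project give an $\varepsilon$-relaxation. The implied constant depends only on the class.*
2. *The class contains all orders. Then, for infinitely many $n$, some instance on $n$ arcs has no $1/50$-relaxation with an extended formulation of size less than $\exp(\Omega(n^{1/24}))$.*

*Proof.* If an order on $t$ elements is omitted, then $h<t$ throughout the class by Lemma 5, and Theorem 2 applies. For the second case, apply Theorem 4 to the orders of Proposition 3 below. □

## 6. Special cases

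We now estimate $h$ for concrete orders and derive an algorithm.

### 6.1. Minor-free Hasse diagrams

**Proposition 1.** *If the undirected Hasse diagram has no $K_t$ minor, then $h<t$.*

*Proof.* Suppose there is a $t$-model. Add to each of its sets all elements that lie between two of its members. By transitivity this creates no new touching pairs, and each set now induces a connected subgraph of the Hasse diagram. The sets $B_i$ are disjoint, and each $E_{ij}$ contains a path of the diagram from $B_i$ to $B_j$. These paths are disjoint from each other and from the remaining sets $B_l$. They give a $K_t$ minor. □

This covers Application 2, whose Hasse diagram is a subdivision of the underlying graph.

### 6.2. Orders of dimension three and four

**Proposition 2.** *Let $N\subset\mathbb R^3$, and let $i\preccurlyeq j$ if and only if $j-i\in\Gamma$, where $\Gamma$ is a pointed convex cone containing the origin. Then $h\le4$. In particular, this holds for every order of dimension at most three.*

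*Proof.* We may assume that $\Gamma$ contains a nonzero vector. Project $\mathbb R^3$ onto a plane along this vector. Draw a connected set as the union of the projected segments $[i,j]$ over its pairs $i\preccurlyeq j$. Each drawing is connected.

Suppose two drawings meet. Then there are points $p\in[i,j]$ and $p'\in[i',j']$, on segments of the two sets, with the same projection. By symmetry we may assume $p'-p\in\Gamma$. Then

$$j'-i=(j'-p')+(p'-p)+(p-i)\in\Gamma,$$

so the two sets touch.

A $5$-model would thus give a $K_5$ minor in the plane graph formed by all projected segments, as in Proposition 1. This is impossible. Orders of dimension at most three are the case $\Gamma=\mathbb R^3_+$. □

**Proposition 3.** *For every $t\ge2$ there is an order of dimension at most four with $t+3\binom t2$ elements and $h\ge t$.*

*Proof.* Number the pairs in $\{1,\dots,t\}$ by $l=1,\dots,\binom t2$, and let $K>t^2$. Order the following points coordinatewise:

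$$a_i=(i,-i,-K,-K),\qquad c_l=(-K,-K,l,-l),\qquad e_{il}=(i,-i,l,-l),$$

where $e_{il}$ is present when $i$ belongs to pair $l$. The only relations are $a_i\prec e_{il}$ and $c_l\prec e_{il}$. Let $B_i$ consist of $a_i$ and all the points $e_{il}$. For the pair $\{i,j\}$ numbered $l$, let $E_{ij}=\{e_{il},c_l,e_{jl}\}$. These sets form a $t$-model. □

By Theorems 2 and 4, dimension three is therefore the last in which $1/50$-relaxations of quasi-polynomial size always exist.

### 6.3. Closure problems with side constraints

Let $c\in\mathbb Q^N$ be arbitrary, and consider the problem

$$z^*:=\max\{c(I):I\text{ an ideal},\ d^l(I)\le\beta_l\text{ for }1\le l\le r\}.$$

Assume that it is feasible, and that $|d^l_v|\le w_v$ for a given $w$ with $w(N)=1$. Let $z^0$ be the optimal value without the side constraints. In mining terms, $z^0$ is the value of the ultimate pit.

**Corollary 2.** *Given an upper bound $h$ on the Hadwiger number, a randomized algorithm finds, with probability at least $1/2$, an ideal $I$ with*

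$$z^0-c(I)\le(1+\varepsilon)(z^0-z^*)\qquad\text{and}\qquad d^l(I)\le\beta_l+\varepsilon\ \text{ for all }l.$$

*Its running time is $(2n)^{O(k)}$ times a polynomial in the input size, where $k=O(h^4\varepsilon^{-36}\ln^8(2nr/\varepsilon))$.*

*Proof.* Let $\mathcal K$ be $\mathcal O$ intersected with the side constraints. Maximize $c\cdot x$ over $L^k(\mathcal K)$, and apply Theorem 1 with accuracy $\varepsilon^2/4$.

The random variable $z^0-c(I)$ is nonnegative and has mean at most $z^0-z^*$. By Markov's inequality, the first requirement holds with probability at least $\varepsilon/2$. Since $x'\in\mathcal K$, the second fails with probability at most $\varepsilon/4$. Repeat the rounding $O(1/\varepsilon)$ times, and return the best ideal that meets the second requirement.

It remains to check that the rounding is constructive. A solution of the extended formulation contains the decomposition for every sequence of branchings. The walks in Lemma 3 are counted by matrix powers. The vector $\bar x$ is computed by enumerating the branching sequences and using the formula $\kappa(v)g(v)$. Uniform random numbers can be drawn to finite precision with negligible change in the probabilities. □

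For bounded $h$, fixed $\varepsilon$ and polynomially many rows, the running time is quasi-polynomial. If the rows have no natural common bound $w$, normalize each nonzero row in $\ell_1$, let $w$ be the sum of their absolute values, and rescale. Replacing $\varepsilon$ by $\varepsilon/r$ then gives tolerance $\varepsilon\|d^l\|_1$ in row $l$. The running time remains quasi-polynomial when $r$ is polylogarithmic.

## 7. Conclusion

For every partial order, the logarithm of the worst-case size of a $1/50$-relaxation of the flow set is polynomially related to the Hadwiger number, up to powers of $\log n$. In this sense general-purpose lift-and-project cuts are as strong as any linear formulation. Their strength extends from total orders to every minor-closed class other than the class of all orders, and it covers three-dimensional open-pit models.

The error in (1) is additive, so it is small relative to revenue only when revenue is a noticeable fraction of $\sum_i\mu_iu_i$. We do not know whether $(y-\varepsilon u)^+$ can be replaced by $(1-\varepsilon)y$. We also leave open whether the number of rounds can be made independent of $n$. No attempt has been made to optimize the exponents.
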